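\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Meff}{M_{\mathrm{eff}}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\allowdisplaybreaks

\title{The Worst-Case Gain of Task Knowledge Sharing in Nonconvex Multi-Task Federated Learning: A Sharp Threshold at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A swarm of unmanned aerial vehicles (UAVs) can train several related tasks on the same data, and sharing gradients among the tasks has been proposed to speed up this training. In this paper, we determine how much any sharing rule can gain in the worst case. We consider $M$ tasks whose parameters are all shareable, and $N\ge M$ UAVs with datasets of equal size. The local losses are $L$-smooth and possibly nonconvex, each task has initial gap at most $\Delta$, and the gradients of two tasks on the same UAV differ by at most $\delta$. Every task must reach its own $\epsilon$-stationary point. In unrestricted dimension, and when $\Lambda=L\Delta/\epsilon^2$ exceeds a constant multiple of $M^5\sqrt N$, we prove that the optimal number of local gradient evaluations is $\Theta(\Meff\sqrt N\Lambda)$, where $\Meff=\min\{M,1/(1-\delta^2/(2\epsilon^2))_+\}$. With at most one evaluation per UAV per round, the optimal number of rounds is $\Theta(\min\{\Meff,1+M/\sqrt N\}\Lambda)$. Thus $M$ tasks cost the same order as one task for every fixed $\delta/\epsilon<\sqrt2$, while for $\delta\ge\sqrt2\epsilon$ sharing saves at most a constant factor. The lower bounds cover all randomized schemes, even when the tasks differ only by known linear terms. A task attention algorithm gives the matching upper bounds.
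\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{fedavg} lets a swarm of unmanned aerial vehicles (UAVs) train models without moving raw data to the ground. Since the same images often serve several purposes, Yang et al. \cite{yang} proposed a multi-task framework in which each ground emergency vehicle (EV) maintains one task, each UAV works on one task per round, and the EVs exchange feature extractor gradients. A task attention mechanism steers the UAVs toward important tasks, and an affinity score adapted from Fifty et al. \cite{tag} selects the gradients to be shared. Their analysis assumes that related tasks have uniformly close gradients, and bounds the one-round loss change by a term that rewards pooled data and a term that penalizes task differences. It leaves open how much computation or time the best possible sharing rule could save under this assumption.

Earlier theory falls into two groups: collaboration among similar objectives, and the complexity of a single objective. In the first group, Even et al. \cite{even} showed for convex stochastic problems that the speedup of an agent is governed by the number of agents within a distance comparable to the target accuracy. The radii in their upper and lower bounds differ by a constant factor. For nonconvex losses, Chayti et al. \cite{chayti} analyzed weighted gradient averaging, whose error floor is proportional to the squared gradient difference, and removed the floor for one target user under Hessian similarity. Philippenko et al. \cite{phil} chose the collaborators adaptively. These nonconvex results are upper bounds, in which the helpers compute gradients at the model of the target user.

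In the second group, Carmon et al. \cite{carmon} proved that finding an $\epsilon$-stationary point takes $\Omega(L\Delta/\epsilon^2)$ gradients, and Arjevani et al. \cite{arjevani} treated stochastic gradients. For an average of $N$ losses, SPIDER \cite{spider} uses $O(N+\sqrt NL\Delta/\epsilon^2)$ local gradients. Matching lower bounds were first obtained under mean-squared smoothness \cite{spider,zhougu}. Recently, Peng et al. \cite{peng} proved one for individually smooth losses and all randomized algorithms. Up to constants, these results place the cost of $M$ related tasks between one and $M$ times the single-task cost.

We close this gap. Using $M$ independent copies of a known hard instance does not work, because such copies have gradient differences far larger than $\epsilon$. When the differences are of order $\epsilon$, our hard parts have to sit in a loss common to all tasks, and a single gradient must still be prevented from advancing all of them. The contributions are as follows. They concern equal dataset sizes, $N\ge M$, unrestricted dimension, and $L\Delta/\epsilon^2\ge C_0M^5\sqrt N$ for a universal constant $C_0$.

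\begin{itemize}
\item We construct $M$ tasks with gradient differences $\sqrt2\epsilon$ on which no randomized scheme improves on the worst-case cost of separate training by more than a constant factor. The tasks differ only by known linear terms. The bound holds for every UAV-EV association and sharing rule, even if the loss values used for affinity and Shapley scores are exact and free.

\item We show that the constant $\sqrt2$ is optimal. For every fixed $\delta/\epsilon<\sqrt2$, a task attention algorithm finishes all $M$ tasks within a constant factor of the cost of one.

\item We determine the whole transition between these regimes up to universal constants, both for the number of gradient evaluations and for the number of rounds.
\end{itemize}

\section{System Model}
\subsection{Federated Learning System}
There are $M$ tasks, each kept by an EV, and $N\ge M$ UAVs with datasets of equal size. UAV $n$ has a differentiable loss $F_{m,n}:\mathbb R^d\to\mathbb R$ for task $m$, and the global loss of this task is
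\begin{equation}
F_m(w)=\frac1N\sum\nolimits_{n=1}^NF_{m,n}(w).
\end{equation}
The vector $w$ plays the role of the feature extractor in \cite{yang}. We omit the private predictors, which take no part in sharing. Our hard instances become instances with predictors by appending coordinates on which the losses do not depend.

A \emph{scheme} repeats the following steps. Every decision may depend on all earlier observations and on private randomness.

$\bullet$ \textbf{(Step 1 Assignment)} The EVs choose a nonempty set of UAVs and send each chosen UAV one task $m$ and one point $w$. Different UAVs may receive different points.

$\bullet$ \textbf{(Step 2 Local Evaluation)} Each chosen UAV $n$ returns $F_{m,n}(w)$ and $\nabla F_{m,n}(w)$.

$\bullet$ \textbf{(Step 3 Knowledge Sharing)} The EVs pool their observations. They may also obtain up to $P$ exact global loss values $F_m(w)$, for adaptively chosen tasks and points, at no cost. Here $P\ge0$ is any finite number that does not depend on $d$.

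The EVs have no other access to the losses. At the end they output $\hat w_1,\dots,\hat w_M$, and the scheme \emph{succeeds} if
\begin{equation}
\|\nabla F_m(\hat w_m)\|\le\epsilon\quad\text{for every }m.
\end{equation}

\subsection{Computation and Communication Model}
We measure computation by the number of local evaluations in Step 2, and time by the number of rounds. A round with several local iterations is counted as that many rounds. Step 3 idealizes the tests behind affinity and Shapley scores as exact loss values. With this idealization, the training procedure of \cite{yang} is a scheme. We impose no energy budgets, bandwidth limits or participation quotas. The lower bounds remain valid when such constraints are added, whereas the upper bounds refer to the model as stated and use $P=0$.

\section{Problem Formulation and Main Result}
\subsection{Problem Formulation}
\noindent\textbf{\textit{Assumption 1}}. $F_m(0)-\inf F_m\le\Delta$ for every $m$.

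\noindent\textbf{\textit{Assumption 2}}. Every $\nabla F_{m,n}$ is $L$-Lipschitz.

\noindent\textbf{\textit{Assumption 3}}. For all tasks $i,j$, UAVs $n$ and points $w$,
\begin{equation}
\|\nabla F_{i,n}(w)-\nabla F_{j,n}(w)\|\le\delta.
\end{equation}

Assumptions 2 and 3 are those of \cite{yang} for the feature extractor, with all tasks related; the bound that we call $\delta$ is written $\delta^2$ there. That work also assumes bounded gradients. Our hard instances have bounded gradients, but we do not restrict the size of the bound, and our algorithm does not need one.

Let $\mathsf E$ be the least budget of evaluations with which, in every dimension, some scheme succeeds with probability at least $1/2$ on each instance satisfying Assumptions 1--3. Define $\mathsf T$ in the same way for rounds. Put
\begin{equation}
\Lambda=\frac{L\Delta}{\epsilon^2},\quad
\tau=\Big(1-\frac{\delta^2}{2\epsilon^2}\Big)_+,\quad
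\Meff=\min\Big\{M,\frac1\tau\Big\},
\end{equation}
where $z_+=\max\{z,0\}$ and $1/0=\infty$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that, if $N\ge M\ge1$ and $\Lambda\ge C_0M^5\sqrt N$, then for all $\delta\ge0$ and $P\ge0$,
\begin{align}
\mathsf E&=\Theta\big(\Meff\sqrt N\,\Lambda\big),\\
\mathsf T&=\Theta\big(\min\{\Meff,\,1+M/\sqrt N\}\,\Lambda\big).
\end{align}
The implied constants are universal.
\end{theorem}
\noindent\textit{Proof}: Combine Theorems \ref{thm:lower} and \ref{thm:upper} below.

\noindent\textbf{Remark 1}: Separate training uses $O(M\sqrt N\Lambda)$ evaluations and $O((1+M/\sqrt N)\Lambda)$ rounds. For $\delta\ge\sqrt2\epsilon$ both are optimal. Hence no refinement of the analysis in \cite{yang}, and no change to its attention, affinity or association rules, can guarantee more than a constant-factor saving at accuracy $\epsilon\le\delta/\sqrt2$ from Assumptions 1--3 alone. This is a worst-case statement and does not contradict gains observed on particular datasets.

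\noindent\textbf{Remark 2}: In general, the best saving in evaluations is a factor $\Theta(1+M\tau)$. It falls from order $M$ to order one as $\delta/\epsilon$ approaches $\sqrt2$. Time behaves differently. If $M\le\sqrt N$, sharing saves at most a constant factor in rounds, even for identical tasks.

\section{Proposed Hard Instance}
Each task $m$ will be a common loss plus a linear pull $-as_m$ along its own coordinate $s_m$. Orthogonal pulls of size $a$ give gradient differences $\sqrt2a$. When $a$ is close to the target accuracy, task $m$ is finished only after its pull has been cancelled, and we arrange that this requires solving a chain of hidden directions belonging to $m$.

There are two obstacles. First, a resistance $p$ of the common loss along $s_m$ can lower the squared gradient norm by up to $2ap$, so the chains must always supply a squared gradient of order $p$. Second, every evaluation sees all $M$ chains and could advance them together. We therefore use chains with an adjustable scale and an adjustable look-ahead, and let them compete for a fixed total look-ahead.

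\subsection{A Chain with Adjustable Look-Ahead}
Hidden chains and the radial map below come from \cite{carmon}, and smooth gates on accumulated progress appear in \cite{arjevani}. Spreading a hidden direction over all $N$ components to gain a factor $\sqrt N$ is the idea of \cite{peng}. The adjustable look-ahead and the coupling of the tasks are the new ingredients.

Define the nonincreasing function
\begin{equation}
b(y)=\begin{cases}
1,&y\le1/4,\\
1-32(y-1/4)^2,&1/4\le y\le3/8,\\
32(1/2-y)^2,&3/8\le y\le1/2,\\
0,&y\ge1/2.
\end{cases}
\end{equation}
Its derivative is $64$-Lipschitz, and
\begin{equation}\label{eq:b}
|b'|\le8,\qquad b'^2\le128b,\qquad(|b'|+b)^2\ge b/2.
\end{equation}

A chain has a length $J$, a piece count $\nu\in\{1,N\}$ and a scale cap $\bar\ell>0$. Its variable $x$ consists of blocks $x_1,\dots,x_J\in(\mathbb R^{d_0})^\nu$. Block $t$ has hidden \emph{pieces} $u_{t,1},\dots,u_{t,\nu}$, where $u_{t,p}$ is a unit vector supported on the $p$-th copy of $\mathbb R^{d_0}$. Set
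\begin{equation}
u_t=\frac1{\sqrt\nu}\sum\nolimits_{p=1}^\nu u_{t,p},\qquad
v_{t,n}=\sqrt\nu\,u_{t,\min\{n,\nu\}}.
\end{equation}
Then $\|u_t\|=1$ and $\frac1N\sum_nv_{t,n}=u_t$.

Given scales $\bar\ell\ge\ell_1\ge\dots\ge\ell_J>0$ and a look-ahead $H\ge1$, let
\begin{equation}
\begin{gathered}
\rho_t=\frac{x_t}{\sqrt{\ell_t^2+\|x_t\|^2}},\quad
y_t=\langle u_t,\rho_t\rangle,\quad b_t=b(y_t),\\
Q_t=\frac1H\sum\nolimits_{r<t}b_r,\qquad G_t=b(Q_t/4).
\end{gathered}
\end{equation}
Thus $b_t$ measures how far block $t$ is from being solved. The gate $G_t$ equals $1$ for $Q_t\le1$ and $0$ for $Q_t\ge2$, and
\begin{equation}\label{eq:window}
\sum\nolimits_{t:Q_t\le2}b_t\le2H+1\le3H.
\end{equation}
The chain loss on UAV $n$ is
\begin{equation}
\begin{aligned}
\cC_n(x,\ell,H)={}&\sum\nolimits_t\ell_t^2b_t\big[3-G_t(1+\langle v_{t,n},\rho_t\rangle)\big]\\
&+\sum\nolimits_t\omega(\|x_t\|-\ell_t),
\end{aligned}
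\end{equation}
where $\omega(z)=\int_0^z\min\{r_+,250\bar\ell\}\,dr$. In the average $\cC=\frac1N\sum_n\cC_n$ the bracket becomes $3-G_t(1+y_t)\in[1,3]$. Hence $\cC\ge0$, and $\cC\le3\sum_t\ell_t^2$ at $x=0$.

\begin{Lemma}\label{lem:reg}
Along a line with direction $(\dot x,\dot\ell,\dot H)$, almost everywhere,
\begin{equation}\label{eq:hess}
|\ddot\cC_n|\le C\sqrt\nu\,\big(\|\dot x\|^2+\|\dot\ell\|^2+\bar\ell^2\dot H^2\big).
\end{equation}
Moreover, $\|\nabla_{(x_t,\ell_t)}\cC_n\|\le C\sqrt\nu\bar\ell$, $|\partial_H\cC_n|\le C\sqrt\nu\bar\ell^2$ and $|\partial_H\cC|\le C\bar\ell^2$.
\end{Lemma}

\begin{Lemma}\label{lem:push}
The average chain loss satisfies
\begin{align}
\|\nabla_x\cC\|^2&\ge c\sum\nolimits_{t:Q_t\le1}\ell_t^2b_t,\label{eq:push}\\
\partial_{\ell_t}\cC&\le6\ell_tb_t+C\|\nabla_{x_t}\cC\|.\label{eq:resist}
\end{align}
\end{Lemma}
\noindent\textit{Proof}: See Appendices \ref{app:reg} and \ref{app:push}.

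\subsection{Coupling the Tasks}
Fix an integer $K\ge64M^5$. The model is $w=(s,x^0,x^1,\dots,x^M)$ with $s\in\mathbb R^M$. Each $x^j$ is the variable of a separate chain $\cC^j$.

\subsubsection{Task Chains}
Chains $1,\dots,M$ have length $J=MK$, piece count $N$ and cap $3/\sqrt M$. Let $\psi(r)=r$ for $r\le1$ and $\psi(r)=2-(3-r)_+^2/4$ for $r\ge1$. Define
\begin{equation}\label{eq:scales}
\begin{gathered}
\sigma_j=\psi(s_j/K),\qquad z_{j,t}=(\sigma_j-t/J)_+\le2,\\
\ell_{j,t}^2=M^{-2}+M^{-1}z_{j,t}^3.
\end{gathered}
\end{equation}
Increasing $s_j$ enlarges the blocks of chain $j$, starting with the first. The unsolved blocks resist this motion by an amount of order
\begin{equation}
R_j=\frac3J\sum\nolimits_tz_{j,t}^2b_{j,t}.
\end{equation}
We give the look-ahead to the chains that resist most:
\begin{equation}
h_j=\frac{\exp(M^{3/2}R_j)}{\sum_{i=1}^M\exp(M^{3/2}R_i)},\qquad H_j=1+Mh_j.
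\end{equation}
Since $b_{j,t}$ does not depend on $H_j$, this definition is not circular. Note that $\sum_jH_j=2M$. Put
\begin{equation}
U_n=\sum\nolimits_{j=1}^M\cC^j_n(x^j,\ell_j,H_j),\qquad U=\frac1N\sum\nolimits_nU_n.
\end{equation}

\subsubsection{Common Chain}
Let $\theta=\tau+1/M$ and choose $\nu\in\{1,N\}$. Chain $0$ has piece count $\nu$, length $J_0=\lceil K\sqrt{N/\nu}/\theta\rceil$ and look-ahead $1$. Its cap and all its scales equal $\sqrt{A\theta\nu/N}$, where $A$ is a universal constant. Put $V_n=\sqrt{N/\nu}\,\cC_n^0$ and $V=\frac1N\sum_nV_n$.

\subsubsection{Local Losses}
For a universal constant $\epsilon_0\in(0,1)$, let $a=\epsilon_0\sqrt{1-\tau}$ and
\begin{equation}\label{eq:instance}
F_{m,n}(w)=U_n+V_n+a\sum\nolimits_{j=1}^M(s_j-K\sigma_j)-as_m.
\end{equation}
Only the last term depends on the task.

\begin{Lemma}\label{lem:valid}
The losses \eqref{eq:instance} have bounded gradients. They satisfy Assumptions 1--3 with the values $C_1K$, $C_1\sqrt N$ and $\sqrt2a$ in place of $\Delta$, $L$ and $\delta$, where $C_1$ depends only on $A$.
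\end{Lemma}

\begin{Lemma}\label{lem:large}
The constants $A$ and $\epsilon_0$ can be chosen so that the following holds at every $w$. If chain $0$ has a block with $b_{0,t}=1$, and chain $m$ has at least $J/2$ blocks with $b_{m,t}=1$, then $\|\nabla F_m(w)\|>\epsilon_0$.
\end{Lemma}
\noindent\textit{Proof}: See Appendices \ref{app:valid} and \ref{app:large}.

\subsection{Lower Bound}
The task chains contain $M^2K$ blocks, and solving a block requires $\Omega(N)$ of its pieces. By \eqref{eq:window}, one evaluation exposes only $O(M)$ new pieces. This count leads to the following theorem.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge C_0M^5\sqrt N$. Suppose that a scheme uses at most $c\Meff\sqrt N\Lambda$ evaluations, or at most $c\min\{\Meff,1+M/\sqrt N\}\Lambda$ rounds. In a sufficiently large dimension, there is an instance satisfying Assumptions 1--3 on which, with probability at least $0.9$, at least $M/2$ tasks have $\|\nabla F_m(\hat w_m)\|>\epsilon$. The differences $F_{i,n}-F_{j,n}$ are linear, do not depend on $n$, and may be given to the scheme in advance.
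\end{theorem}
\noindent\textit{Proof}: See Appendix \ref{app:lower}.

\noindent\textbf{Remark 3}: Because the differences are known, the bound persists if one evaluation returns the local gradients of all $M$ tasks at the queried point. Because they are linear, it also persists under Hessian similarity between the tasks.

\section{Proposed Algorithm}
\subsection{Task Attention Mechanism}
Suppose that $\tau\ge1/M$, and let $\gamma=\epsilon\sqrt\tau$, so that $\gamma^2+\delta^2/2=\epsilon^2$. For a probability vector $\alpha$ and vectors $g_m$ at pairwise distances at most $\delta$, the mean $\bar g=\sum_m\alpha_mg_m$ satisfies
\begin{equation}\label{eq:var}
\sum_m\alpha_m\|g_m\|^2-\|\bar g\|^2
=\frac12\sum_{i,j}\alpha_i\alpha_j\|g_i-g_j\|^2\le\frac{\delta^2}2.
\end{equation}
This standard identity explains the constant $\sqrt2$. Wherever a mixture of the unfinished tasks has gradient norm at most $\gamma$, one of these tasks is $\epsilon$-stationary.

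To avoid paying $\Delta$ again after each finished task, we follow a single trajectory and control the smoothed maximum \cite{nesterov}
\begin{equation}
\Phi_S(w)=\frac1\beta\log\sum\nolimits_{m\in S}e^{\beta(F_m(w)-F_m(0))}
\end{equation}
over the set $S$ of unfinished tasks. Removing a task can only decrease it. Its softmax weights resemble the loss-based attention of \cite{yang}. Algorithm \ref{alg} combines them with the recursive estimator and normalized steps of SPIDER \cite{spider}, using
\begin{equation}
q=\lceil\sqrt N\rceil,\quad I=Mq,\quad\eta=\frac\gamma{64L},\quad\beta=\frac{\gamma}{4I\eta\epsilon^2}.
\end{equation}
A \emph{sweep} at $w$ lets every UAV evaluate every task of $S$ at $w$.

\begin{algorithm}[t]
\caption{Task Attention along a Shared Trajectory}\label{alg}
\begin{algorithmic}[1]
\State $S\gets\{1,\dots,M\}$, $w_0\gets0$
\While{$S\ne\emptyset$} \Comment{one epoch}
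\State Sweep at $w_0$
\State Set $\alpha_m\propto e^{\beta(F_m(w_0)-F_m(0))}$ for $m\in S$
\For{$k=0,\dots,I-1$}
\If{$q$ divides $k$}
\State Each UAV evaluates $2^{12}$ tasks at $w_k$, drawn independently from $\alpha$; let $p_k$ be the mean gradient
\Else
\State Draw $q$ distinct UAVs $n$ uniformly, each with an independent task $m\sim\alpha$; let $p_k$ be $p_{k-1}$ plus the mean of $\nabla F_{m,n}(w_k)-\nabla F_{m,n}(w_{k-1})$
\EndIf
\State $w_{k+1}\gets w_k-\eta p_k/\|p_k\|$ (no move if $p_k=0$)
\EndFor
\State Sweep at $w_I$; let $w^+$ minimize $\Phi_S$ over $\{w_0,w_I\}$
\State Draw $k$ uniformly from $\{0,\dots,I-1\}$; sweep at $w_k$
\State For each $m\in S$ with $\|\nabla F_m(w_k)\|\le\epsilon$, output $\hat w_m=w_k$ and remove $m$ from $S$
\State $w_0\gets w^+$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Performance and Complexity Analysis}
\begin{Lemma}\label{lem:epoch}
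Let $N\ge M$ and $\tau\ge1/M$, and let Assumptions 2--3 hold. Given the past, with probability at least $1/4$ an epoch removes a task or decreases $\Phi_S$ by at least $I\eta\gamma/4$.
\end{Lemma}

\begin{theorem}\label{thm:upper}
Let $N\ge M$ and $\Lambda\ge M^2\sqrt N\log(2M)$, and let Assumptions 1--3 hold.

\noindent(a) If $\tau\ge1/M$, Algorithm \ref{alg} finishes all tasks with $O(\sqrt N\Lambda/\tau)$ evaluations and $O(\Lambda/\tau)$ rounds in expectation.

\noindent(b) For every $\delta$, running $M$ single-task copies finishes all tasks with $O(M\sqrt N\Lambda)$ evaluations and $O((1+M/\sqrt N)\Lambda)$ rounds in expectation.

\noindent Consequently, the upper bounds of Theorem \ref{thm:main} hold.
\end{theorem}
\noindent\textit{Proof}: See Appendices \ref{app:epoch} and \ref{app:upper}.

\noindent\textbf{Remark 4}: Part (b) is the known single-task rate together with a schedule for the UAVs. The gain in part (a) comes from evaluating all tasks along one trajectory and letting each task leave it at its own point.

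\section{Conclusion}
In this paper, we determined the worst-case value of task knowledge sharing under bounded gradient differences, for equal dataset sizes, $N\ge M$, unrestricted dimension and $\Lambda\ge C_0M^5\sqrt N$. The evaluation cost of $M$ tasks is of the order of $\Meff$ separate tasks, and the saving drops to a constant factor at $\delta=\sqrt2\epsilon$. We have not optimized the factor $M^5$. The complexity for smaller $\Lambda$, in fixed dimension, or under a prescribed small bound on the gradients is not settled here.

\section{Appendix}
All losses constructed above are continuously differentiable with locally Lipschitz gradients. Dots denote derivatives along a line. Second derivatives exist almost everywhere on the line and obey the chain rule with either one-sided value at a breakpoint, since an inner function has zero derivative almost everywhere on each of its level sets. A bound $|\ddot F|\le L\|\dot w\|^2$ along all lines implies that $\nabla F$ is $L$-Lipschitz.

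\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Write $X_t=(x_t,\ell_t)$ and $D^2=\sum_t\|\dot X_t\|^2+\bar\ell^2\dot H^2$. The vector $\rho_t$ is a projection of $X_t/\|X_t\|$, so $\|\dot\rho_t\|\le C\|\dot X_t\|/\ell_t$ and $\|\ddot\rho_t\|\le C\|\dot X_t\|^2/\ell_t^2$. By \eqref{eq:b},
\begin{equation}\label{eq:bdot}
|\dot b_t|\le C\sqrt{b_t}\,\|\dot X_t\|/\ell_t,\qquad
|\ddot b_t|\le C\|\dot X_t\|^2/\ell_t^2.
\end{equation}
Hence $Y_t=\ell_t^2b_t(1+\langle v_{t,n},\rho_t\rangle)$ satisfies
\begin{equation}
\begin{gathered}
|Y_t|\le C\sqrt\nu\,\ell_t^2b_t,\qquad
|\dot Y_t|\le C\sqrt\nu\,\ell_t\sqrt{b_t}\,\|\dot X_t\|,\\
|\ddot Y_t|\le C\sqrt\nu\,\|\dot X_t\|^2.
\end{gathered}
\end{equation}

The gate vanishes locally if $Q_t>2$, so let $Q_t\le2$ and put $B_t=\sum_{r<t}b_r\le2H$. Since $\ell_r\ge\ell_t$ for $r<t$, \eqref{eq:bdot} and Cauchy--Schwarz give $|\dot B_t|\le C\sqrt HD/\ell_t$ and $|\ddot B_t|\le CD^2/\ell_t^2$. Also $|\dot H|\le D/\ell_t$. Differentiating $HQ_t=B_t$ twice yields
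\begin{equation}
|\dot G_t|\le\frac{CD}{\sqrt H\,\ell_t},\qquad|\ddot G_t|\le\frac{CD^2}{H\ell_t^2}.
\end{equation}
The second derivative of $Y_tG_t$ is therefore bounded in absolute value by
\begin{equation}
C\sqrt\nu\,\big(\|\dot X_t\|^2+b_tD^2/H\big).
\end{equation}
By \eqref{eq:window}, these bounds sum to at most $C\sqrt\nu D^2$. The terms $3\ell_t^2b_t$ and $\omega(\|x_t\|-\ell_t)$ have second derivatives bounded by $C\|\dot X_t\|^2$. For the latter, use $0\le\omega''\le1$ and $0\le\omega'(\|x_t\|-\ell_t)\le\|x_t\|$. This proves \eqref{eq:hess}.

The terms of block $t$ have gradient at most $C\sqrt\nu\bar\ell$ in $X_t$. The later gates add at most
\begin{equation}
\sum\nolimits_{r>t,\,Q_r\le2}\frac{C|Y_r|}{H\ell_t}\le C\sqrt\nu\,\ell_t.
\end{equation}
Finally, $|\partial_HG_t|\le C/H$, so \eqref{eq:window} gives $|\partial_H\cC_n|\le C\sqrt\nu\bar\ell^2$. For $\cC$, the average of $Y_t$ lies in $[0,2\ell_t^2b_t]$, which removes the factor $\sqrt\nu$. \hfill$\square$

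\subsection{Proof of Lemma \ref{lem:push}}\label{app:push}
Regard the first sum in $\cC$ as a function of $(y,\ell,H)$, and write its derivative in $y_t$ as $-\ell_t^2\kappa_t$. Since $b'\le0$,
\begin{equation}
\begin{aligned}
\kappa_t={}&|b'(y_t)|\,[3-G_t(1+y_t)]+b_tG_t\\
&+\frac{|b'(y_t)|}{4H}\sum_{r>t}\frac{\ell_r^2}{\ell_t^2}b_r(1+y_r)\,|b'(Q_r/4)|.
\end{aligned}
\end{equation}
All terms are nonnegative. By \eqref{eq:b} and \eqref{eq:window},
\begin{equation}\label{eq:kappa}
|b'(y_t)|+b_tG_t\le\kappa_t\le24+1+96=121.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|\nabla_{x_t}\cC\|\ge c\,\ell_t\kappa_t.
\end{equation}
If $y_t\ge1/2$, then $\kappa_t=0$, so assume $y_t<1/2$. Let $\xi=x_t/\ell_t$ and $W=(1+\|\xi\|^2)^{-1/2}(\mathrm{Id}-\rho_t\rho_t^\top)$. Then
\begin{equation}
\nabla_{x_t}\cC=\omega'(\|x_t\|-\ell_t)\frac{\xi}{\|\xi\|}-\ell_t\kappa_tWu_t,
\end{equation}
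where the first term is zero for $\|\xi\|\le1$. The eigenvalues of $W$ lie in $[(1+\|\xi\|^2)^{-3/2},1]$. There are three cases.

$\bullet$ If $\|\xi\|\ge251$, the first term has norm at least $250\ell_t\ge2\ell_t\kappa_t$, and the second has norm at most $\ell_t\kappa_t$.

$\bullet$ If $\|\xi\|\le1$, or if $\|\xi\|<251$ and $\langle u_t,\xi\rangle\le0$, then $\langle-u_t,\nabla_{x_t}\cC\rangle\ge\ell_t\kappa_t\langle u_t,Wu_t\rangle\ge c\ell_t\kappa_t$.

$\bullet$ Otherwise, $0<\langle u_t,\xi\rangle/\|\xi\|\le\sqrt2y_t\le1/\sqrt2$. The component of the gradient orthogonal to $\xi$ then has norm at least $\ell_t\kappa_t/\sqrt{2(1+251^2)}$.

This proves \eqref{eq:claim}. When $Q_t\le1$, \eqref{eq:b} and \eqref{eq:kappa} give $\kappa_t^2\ge b_t/2$, and \eqref{eq:push} follows. Since $|\partial_{\ell_t}y_t|\le1/\ell_t$ and $\omega'\ge0$, we also have $\partial_{\ell_t}\cC\le6\ell_tb_t+\ell_t\kappa_t$. With \eqref{eq:claim}, this is \eqref{eq:resist}. \hfill$\square$

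\subsection{Proof of Lemma \ref{lem:valid}}\label{app:valid}
Assumption 3 follows from $F_{i,n}-F_{j,n}=a(s_j-s_i)$. Since $\psi(r)\le\min\{r,2\}$ and $U,V\ge0$, we have $F_m\ge-aK\sigma_m\ge-2K$. At the origin, $U\le3MJ/M^2=3K$ and $V\le6AK$. This gives Assumption 1.

For Assumption 2, the scales in \eqref{eq:scales} are nonincreasing in $t$ and lie in $[1/M,3/\sqrt M]$. Their first derivative in $\sigma_j$ lies in $[0,\frac32\sqrt{z_{j,t}/M}]$, and their second is at most $3z_{j,t}$ in absolute value. Thus
\begin{equation}\label{eq:ldot}
0\le\partial_{s_j}\ell_{j,t}\le\frac C{K\sqrt M},\qquad
|\partial_{s_j}^2\ell_{j,t}|\le\frac C{K^2}.
\end{equation}
Move along a line with $\|\dot w\|=1$. Then $\|\dot\ell_j\|\le C|\dot s_j|/\sqrt K$, so $\sum_{j,t}\|\dot X_{j,t}\|^2\le C$. From \eqref{eq:bdot} and $\ell_{j,t}\ge1/M$,
\begin{equation}
\begin{aligned}
|\dot b_{j,t}|&\le CM\|\dot X_{j,t}\|,\\
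|\ddot b_{j,t}|&\le CM^2\|\dot X_{j,t}\|^2+CM/K^2.
\end{aligned}
\end{equation}
The first two derivatives of $z_{j,t}^2$ are bounded by $C/K$ and $C/K^2$. Averaging over the $J=MK$ blocks and using Cauchy--Schwarz, we obtain
\begin{equation}
|\dot R_j|\le C\sqrt{M/K},\qquad|\ddot R_j|\le CM/K.
\end{equation}
Differentiating the softmax gives
\begin{equation}
\begin{aligned}
|\dot h_j|&\le2h_jM^{3/2}\max\nolimits_i|\dot R_i|,\\
|\ddot h_j|&\le Ch_j\max\nolimits_i\big(M^3\dot R_i^2+M^{3/2}|\ddot R_i|\big).
\end{aligned}
\end{equation}
Since $K\ge M^5$, it follows that
\begin{equation}\label{eq:Hdot}
\sum\nolimits_j|\dot H_j|\le C\sqrt M,\qquad\sum\nolimits_j|\ddot H_j|\le C.
\end{equation}
If only $s_m$ moves, \eqref{eq:ldot} gives the stronger bound $|\dot R_j|\le C\sqrt M/K$, and hence
\begin{equation}\label{eq:Hs}
\sum\nolimits_j|\partial_{s_m}H_j|\le CM^3/K\le C.
\end{equation}

Now apply the chain rule and Lemma \ref{lem:reg} with $\bar\ell=3/\sqrt M$:
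\begin{equation}
\begin{aligned}
\frac{|\ddot U_n|}{C\sqrt N}\le{}&\sum_{j,t}\|\dot X_{j,t}\|^2+\frac1M\sum_j\dot H_j^2\\
&+\frac1{\sqrt M}\sum_{j,t}|\ddot\ell_{j,t}|+\frac1M\sum_j|\ddot H_j|.
\end{aligned}
\end{equation}
By \eqref{eq:ldot} and \eqref{eq:Hdot}, each term on the right is at most $C$. Lemma \ref{lem:reg} also gives $|\ddot V_n|\le C\sqrt N$. The remaining terms in \eqref{eq:instance} have second derivative at most $C/K$. This proves Assumption 2. The first-derivative bounds used above are uniform in $w$, so the gradients are bounded. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:large}}\label{app:large}
Let $g_j=\|\nabla_x\cC^j(x^j,\ell_j,H_j)\|$, with scales and look-ahead held fixed, and let $g^2=\sum_{j=1}^Mg_j^2$. We first show that, for a universal $C_2\ge1$,
\begin{align}
R_m&\le C_2(g^2+1/M),\label{eq:one}\\
\partial_{s_m}U&\le C_2(g^2+1/M),\label{eq:two}\\
\|\nabla_{(x^1,\dots,x^M)}U\|^2&\ge g^2/2-C_2/M.\label{eq:three}
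\end{align}

Fix a task chain $j$. If $\sum_tb_{j,t}<H_j$, then $R_j\le12H_j/J\le24/K$. Otherwise let $t^*$ be the first index with $\sum_{t\le t^*}b_{j,t}\ge H_j$. All $t\le t^*$ have $Q_t\le1$, so \eqref{eq:push} gives
\begin{equation}
g_j^2\ge cH_j\ell_{j,t^*}^2\ge c\,h_jz_{j,t^*}^3.
\end{equation}
Comparing the sum over $t>t^*$ with an integral,
\begin{equation}
R_j\le\frac{12(H_j+1)}J+\frac3J\sum_{t>t^*}z_{j,t}^2\le\frac{36}K+z_{j,t^*}^3.
\end{equation}
In both cases $h_jR_j\le Cg_j^2+36h_j/K$. The entropy of $h$ is at most $\log M$, so
\begin{equation}
\sum\nolimits_jh_jR_j\ge\max\nolimits_jR_j-\frac{\log M}{M^{3/2}}\ge R_m-\frac1M.
\end{equation}
Summing over $j$ proves \eqref{eq:one}.

By Lemma \ref{lem:reg} and \eqref{eq:Hs}, the look-aheads contribute at most $C/M$ to $\partial_{s_m}U$. Since $\partial_{s_m}\ell_{m,t}\ge0$, \eqref{eq:resist} shows that the scales contribute at most
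\begin{equation}
3\sum_tb_{m,t}\,\partial_{s_m}(\ell_{m,t}^2)+Cg_m\|\partial_{s_m}\ell_m\|
\le3R_m+\frac{Cg}{\sqrt K}.
\end{equation}
Now \eqref{eq:one} and $g/\sqrt K\le g^2+1/K$ give \eqref{eq:two}. By Lemma \ref{lem:reg} and \eqref{eq:Hdot}, the look-aheads change the gradient in $(x^1,\dots,x^M)$ by a vector of norm at most $C/\sqrt M$. This gives \eqref{eq:three}.

Set $\epsilon_0=1/(5C_2)$. If chain $0$ has a block with $b_{0,t}=1$, then $\sum_{t:Q_t\le1}b_{0,t}\ge1$, and \eqref{eq:push} gives $\|\nabla V\|^2\ge cA\theta$. Choose $A$ so that
\begin{equation}\label{eq:common}
\|\nabla V\|^2\ge3C_2\theta.
\end{equation}
The coordinates $x^0$, $(x^1,\dots,x^M)$ and $s_m$ contribute separately to $\|\nabla F_m\|^2$. We distinguish two cases.

$\bullet$ $s_m\le K$: Here $\partial_{s_m}F_m=\partial_{s_m}U-a$. By \eqref{eq:two} and $2aC_2\le1/2$, its square is at least $a^2-(g^2+1/M)/2$. Adding \eqref{eq:three} and \eqref{eq:common},
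\begin{equation}
\|\nabla F_m\|^2\ge\epsilon_0^2(1-\tau)-\frac{2C_2}M+3C_2\theta>\epsilon_0^2.
\end{equation}

$\bullet$ $s_m>K$: Here $z_{m,t}\ge1-t/J$. At least $J/2$ blocks have $b_{m,t}=1$, and $J\ge64$, so
\begin{equation}
R_m\ge\frac3{J^3}\sum_{k=0}^{\lceil J/2\rceil-1}k^2\ge\Big(\frac12-\frac1J\Big)^3\ge\frac1{10}.
\end{equation}
By \eqref{eq:one}, \eqref{eq:three} and \eqref{eq:common},
\begin{equation}
\|\nabla F_m\|^2\ge\frac1{20C_2}-\frac{2C_2}M+3C_2\theta>\epsilon_0^2.
\end{equation}
This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first work with \eqref{eq:instance} and accuracy $\epsilon_0$. Draw all pieces independently and uniformly from their unit spheres, and fix the private randomness of the scheme. Under either budget, the scheme presents at most $\Pi$ points, counting local evaluations, free loss values and outputs, where $\Pi$ does not depend on $d_0$. We use a random subspace argument of the kind in \cite{ws,carmon}.

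\subsubsection{Disclosure}
Initially every block is \emph{closed}. Consider an experiment that supplies the following information.

$\bullet$ At every presented point, it supplies the scalars $\langle u_{t,p},\rho_t\rangle$ for all pieces of all chains. The vectors $\rho_t$ depend only on the point. These scalars determine all $y_t$, $H_j$ and $Q_t$, and all loss values.

$\bullet$ For a local evaluation by UAV $n$, it discloses the piece $u_{t,\min\{n,\nu\}}$ of each closed block with $Q_t<2$.

$\bullet$ Immediately after Step 2 of a round, each closed block with at least $\nu/64$ disclosed pieces becomes \emph{open}, and all its pieces are disclosed.

Here $\nu$ is the piece count of the chain in question. Stop the experiment if a presented point has $y_t>1/4$ in a block that is closed when the point is chosen. Until then, closed blocks have $b_t=1$ and $b'(y_t)=0$. Apart from the supplied scalars, such a block enters $\nabla F_{m,n}$ only through $G_tv_{t,n}$, which is either zero or disclosed. Hence the experiment reproduces all answers to the scheme until it stops.

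\subsubsection{The Experiment Rarely Stops}
Fix one piece and condition on all the others. Before its disclosure, the experiment sees it only through inner products with at most $\Pi$ adaptively chosen vectors of norm at most one. Orthonormalize these vectors in order. By rotation invariance, the successive coordinates of the piece have the law of the first coordinates of a uniform unit vector. Its squared projection on their span therefore has mean at most $\Pi/d_0$.

Apply Markov's inequality and a union bound over the pieces, whose number does not depend on $d_0$. For large $d_0$, with probability at least $0.9$, every inner product with a piece not yet disclosed is at most $1/(8\sqrt N)$ in absolute value. A closed block has fewer than $\nu/64$ disclosed pieces, and they are orthonormal. On this event it therefore satisfies
\begin{equation}
y_t\le\sqrt{\frac1{64}}+\frac{\sqrt\nu}{8\sqrt N}\le\frac14
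\end{equation}
at every presented point, so the experiment never stops. We work on this event from now on.

\subsubsection{Counting}
By \eqref{eq:window}, one evaluation discloses at most $\sum_j(2H_j+1)=5M$ pieces of closed task blocks. After $E$ evaluations, at most $320ME/N$ task blocks are open. If
\begin{equation}\label{eq:budget}
E\le MNK/1280,
\end{equation}
this number is at most $MJ/4$. At least $M/2$ task chains then have at least $J/2$ closed blocks each. By Lemma \ref{lem:large}, all these tasks fail, provided that chain $0$ still has a closed block.

For the evaluation bound, give chain $0$ the piece count $\nu=N$. An evaluation discloses at most three pieces of its closed blocks, so at most $192E/N$ of its blocks are open. Since $1/\theta\le M$, the condition
\begin{equation}\label{eq:E}
E\le\frac{NK}{1280\,\theta}
\end{equation}
implies \eqref{eq:budget} and leaves a closed block in chain $0$.

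For the round bound, take $\nu=1$. Within a round, only the first two closed blocks of chain $0$ can have $Q_t<2$, whichever points are evaluated. After $T$ rounds at most $2T$ of its blocks are open, and $E\le NT$. The same conclusion therefore holds when
\begin{equation}\label{eq:T}
T\le\frac K{1280}\min\{M,\sqrt N/\theta\}.
\end{equation}

We also use the simpler instance $F_{m,n}=V_n$, with $\nu=1$ and with $\theta$ replaced by $1$. Its tasks are identical, and it obeys the gap and smoothness bounds of Lemma \ref{lem:valid}. By \eqref{eq:common} and the same disclosure argument, all its tasks fail when
\begin{equation}\label{eq:T2}
T<K\sqrt N/2.
\end{equation}

\subsubsection{Scaling}
Replace each loss by $(\epsilon\lambda/\epsilon_0)F_{m,n}(w/\lambda)$, and choose
\begin{equation}
\lambda=\frac{C_1\sqrt N\epsilon}{\epsilon_0L},\qquad
K=\Big\lfloor\frac{\epsilon_0^2\Lambda}{C_1^2\sqrt N}\Big\rfloor.
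\end{equation}
For large $C_0$ we have $K\ge64M^5$. All gradients are multiplied by $\epsilon/\epsilon_0$. By Lemma \ref{lem:valid}, the smoothness constant is at most $L$, the gap is at most $\Delta$, and the gradient differences are at most $\sqrt2\epsilon\sqrt{1-\tau}=\min\{\delta,\sqrt2\epsilon\}$.

Since $1/\theta\ge\Meff/2$, \eqref{eq:E} gives the evaluation bound. The larger of the bounds \eqref{eq:T} and \eqref{eq:T2} is at least
\begin{equation}
c\Lambda\max\big\{1,\min\{M/\sqrt N,\Meff\}\big\},
\end{equation}
and this maximum is at least $\frac12\min\{\Meff,1+M/\sqrt N\}$. Finally, averaging over the randomness of the scheme gives one fixed choice of pieces on which it fails with probability at least $0.9$. The task differences do not depend on the pieces, so knowing them does not affect the argument. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}
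Condition on the start of the epoch. Let $f=\sum_{m\in S}\alpha_mF_m$ and $e_k=p_k-\nabla f(w_k)$. When $q$ divides $k$, the estimate is unbiased. Applying \eqref{eq:var} on each UAV bounds its variance by $\epsilon^2/(2^{12}N)\le\gamma^2/2^{12}$, since $\tau\ge1/N$.

At any other step, each sampled difference has norm at most $L\eta$ and conditional mean $\nabla f(w_k)-\nabla f(w_{k-1})$. Two centered samples have nonpositive expected inner product, because the UAVs are drawn without replacement and the tasks independently. So $e_k-e_{k-1}$ has conditional mean zero and second moment at most $L^2\eta^2/q$. It follows that $\mathbb E\|e_k\|^2\le2\gamma^2/2^{12}$ and $\mathbb E\|e_k\|\le\gamma/32$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
\sum\nolimits_{k=0}^{I-1}\|e_k\|\le I\gamma/16.
\end{equation}

Fix a trajectory satisfying \eqref{eq:good}. If $\|\nabla f(w_k)\|\le\gamma$ for at least half of the indices, the final sweep selects such an index with probability at least $1/2$. By \eqref{eq:var}, a task is then removed.

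Otherwise, sum the smoothness inequality
\begin{equation}
f(w_{k+1})\le f(w_k)-\eta\|\nabla f(w_k)\|+2\eta\|e_k\|+\frac{L\eta^2}2
\end{equation}
to obtain $f(w_I)-f(w_0)\le(-\frac12+\frac18+\frac1{128})I\eta\gamma$. By Assumption 3, the numbers $Z_m=F_m(w_I)-F_m(w_0)$ lie in an interval of length $\delta I\eta$. Hoeffding's lemma \cite{hoeffding} states that $\log\mathbb Ee^{\beta Z}\le\beta\mathbb EZ+\beta^2l^2/8$ when $Z$ lies in an interval of length $l$. Since $\delta^2\le2\epsilon^2$,
\begin{equation}
\begin{aligned}
\Phi_S(w_I)-\Phi_S(w_0)&=\frac1\beta\log\sum\nolimits_{m\in S}\alpha_me^{\beta Z_m}\\
&\le f(w_I)-f(w_0)+I\eta\gamma/16\\
&\le-I\eta\gamma/4.
\end{aligned}
\end{equation}
Thus one of the two outcomes occurs with probability at least $1/4$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
(a) The potential $\Phi_S(w_0)$ starts at $\beta^{-1}\log M$, never increases, and is at least $-\Delta$ while $S\ne\emptyset$. Hence the algorithm has ended once the outcome of Lemma \ref{lem:epoch} has occurred
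\begin{equation}
\begin{aligned}
r&=M+\Big\lfloor\frac{4(\Delta+\beta^{-1}\log M)}{I\eta\gamma}\Big\rfloor\\
&\le M+\frac{256\Lambda}{\tau Mq}+\frac{16\log M}\tau
\end{aligned}
\end{equation}
times. The number $X$ of epochs is stochastically dominated by a sum of $r$ independent geometric variables with parameter $1/4$. Therefore
\begin{equation}\label{eq:mgf}
\mathbb EX\le4r,\qquad\mathbb E(8/7)^X\le2^r.
\end{equation}
An epoch contains three sweeps, $M$ refreshes and at most $Mq$ difference steps. It uses $O(MN)$ evaluations and $O(Mq)$ rounds. Since $1/\tau\le M$, the expected totals are $O(\sqrt N\Lambda/\tau+M^2N\log(2M))$ evaluations and $O(\Lambda/\tau+M^2\sqrt N\log(2M))$ rounds. The condition on $\Lambda$ absorbs the additive terms.

(b) Run one copy for each task, with $(M,\delta)$ replaced by $(1,0)$. Each copy has $r\le1+256\Lambda/q$ and uses $O(N)$ evaluations per epoch, which gives the evaluation bound.

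Run the copies in lockstep. At each difference step, arrange the UAVs on a circle in uniformly random order, and give consecutive arcs of $q$ UAVs to the $M$ copies, wrapping around as needed. Each copy receives a uniform $q$-subset, and each UAV serves at most $\lceil Mq/N\rceil$ copies. One epoch of all copies thus takes $O(M+\sqrt N)$ rounds. By \eqref{eq:mgf} and Jensen's inequality, which need no independence among the copies, their epoch counts $X_m$ satisfy
\begin{equation}
\mathbb E\max_mX_m\le\frac{\log M+r\log2}{\log(8/7)}=O(\Lambda/\sqrt N).
\end{equation}
This gives the round bound.

For Theorem \ref{thm:main}, choose for each resource the cheaper applicable option among (a) and (b), and stop at twice its bound on the expected cost. By Markov's inequality, it succeeds with probability at least $1/2$. When $\tau<1/M$, option (b) suffices because $\Meff=M$ and $1+M/\sqrt N\le2M$. \hfill$\square$

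\end{document}
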